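# Optimal Total Communication for Partitioning in Parallel Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based parallel sorting starts with $n$ keys on each of $p$ processors and chooses splitters that leave at most $(1+\epsilon)n$ keys in each of $p$ buckets. Earlier lower bounds for this step count sampled keys and assume that keys are only compared. We determine its total communication in bits, allowing arbitrary messages and any number of rounds, and charging a broadcast once. We take $\epsilon\le1$, failure probability $\delta\le1/2$, and $w$-bit keys with $3\log_2(pn)\le w=O(\log p)$.

Let $s=\ln(p/\delta)/(\epsilon-\ln(1+\epsilon))$, the oversampling ratio of sample sort. If $s\le p^{1-\Omega(1)}$ and $n/s\to\infty$, the complexity is $(1\pm o(1))\,ps\log_2(p/s)$ bits. A three-round implementation of sample sort attains this bound, so no algorithm improves even its leading constant. We also determine the complexity up to a constant factor for all such $\epsilon$ and $\delta$, including zero, whenever $n$ exceeds a constant multiple of $\log p$. In particular, finding a 2-balanced partition with gathers and broadcasts of $O(p)$ words per round takes $\Theta(\log p)$ rounds. The previous lower bound was $\Omega(\log^*p)$, for comparison-based algorithms.

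## 1 Introduction

### 1.1 Background

A distributed sorting algorithm that moves each key only once must first decide which processor receives which range of keys. Sample sort [1, 2] chooses the ranges from $O(p\log p/\epsilon^2)$ random keys. Histogram-based algorithms [3, 4, 5] instead compute the global ranks of candidate splitters, and can then manage with fewer keys. Yang, Harsh and Solomonik [6] showed that $O(p)$ keys and $O(\log^*p)$ histogram rounds suffice for constant $\epsilon$. For comparison-based algorithms, they gave lower bounds of $\Omega(p\log p)$ keys in one round, and of $\Omega(\log^*p)$ rounds with $O(p)$ keys per round.

Counting keys leaves out most of the traffic of a histogram, to which every processor contributes a vector of counts. Do interaction and histogramming reduce the information that must be exchanged, or do they only move it from keys into counts? The factor $\log p$ in sample sort comes from a union bound, so one might expect an adaptive algorithm to avoid it. We show that none does.

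### 1.2 Our contribution

Let $N=pn$, and let keys have $w$ bits with $3\log N\le w=O(\log p)$. Logarithms are binary unless written $\ln$. The following results hold for $\epsilon\le1$ and $\delta\le1/2$.

**A sharp bound (Theorem 18(a)).** Put
$$s=\frac{\ln(p/\delta)}{\epsilon-\ln(1+\epsilon)}.$$
If $s\le p^{1-\Omega(1)}$ and $n/s\to\infty$, then $(1\pm o(1))\,ps\log(p/s)$ bits are necessary and sufficient. For $\epsilon=1$ and constant $\delta$, this is $\big(\tfrac{\ln2}{1-\ln2}\pm o(1)\big)\,p\log^2p$.

**Every imbalance and failure probability (Theorem 18(b)).** Put
$$\hat s=\min\Big\{n,\ \frac{\min\{p,\ln(p/\delta)\}}{\epsilon^2}\Big\},\qquad 
F(x)=\begin{cases}px\log(2p/x),&x\le p,\\ p^2\log(2x/p),&x\ge p.\end{cases}$$
If $n$ is at least a large constant times $\log p$, the complexity is $\Theta(F(\hat s))$. Thus for $n\ge p$, deterministic 2-balanced partitioning costs $\Theta(p^2)$ bits, and exact partitioning costs $\Theta(p^2\log(2n/p))$ bits.

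**Rounds and samples (Corollaries 19 and 20).** Under the same condition on $n$, a 2-balanced partition takes $\Theta(\log p)$ rounds if each round gathers and broadcasts $O(p)$ words. If $n=p^{o(1)}$ and $n/s\to\infty$, an algorithm that only broadcasts input keys, chosen adaptively over $p^{o(1)}$ rounds, needs $(1-o(1))ps$ of them. Sample sort matches this in one round.

### 1.3 Related work

The closest work is [6]. Its $O(p)$ upper bound charges $O(p)$ for a reduction of $p$ vectors of length $O(p)$, which is the cost per processor. We count everything that enters the reduction, so the results are consistent. The round lower bound of [6] is also stated for the model with only one-to-all and all-to-one communication. Corollary 19 gives the tight bound for that model when counts are charged as well as keys.

Goodrich [7] bounds the rounds needed for complete sorting in the BSP model. Dong, Wang and Yi [8] find the leading constant for the volume of communication-oblivious sorting. These lower bounds concern sorting as a whole and do not isolate the cost of finding splitters.

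Woodruff and Zhang [9] prove that all quantiles with rank error $\epsilon N$ require $\Omega(\min\{\sqrt p/\epsilon,1/\epsilon^2\})$ bits. Huang and Yi [10] treat $\epsilon$-approximations of general range spaces. A balanced partition fixes global ranks only to within about $\epsilon N$, so such bounds say little about it for constant $\epsilon$.

Our main lower bound perturbs a hidden density, as is usual in distributed estimation [11, 12], and changes measure in the manner of Lai and Robbins [13]. The logarithmic price of revealing a rare input on a blackboard appears in the work of Braverman and Oshman [14]. Here the perturbation must depend on the buckets that the algorithm outputs. We therefore bound likelihood ratios separately for each transcript, and then count the resulting failures by an injection.

The upper bounds use known ideas: random and regular sampling [1, 2, 15], histograms [3, 5], weighting arguments for search with errors [16], and selection in sorted lists through representatives [17].

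### 1.4 Problem Statement

Each processor holds $n$ integers from $[0,2^w)$, and all $N$ keys are distinct. A partition is a sequence of integers $\sigma_1\le\dots\le\sigma_{p-1}$ in the same range, not necessarily input keys. With $\sigma_0=-\infty$ and $\sigma_p=\infty$, bucket $j$ consists of the keys in $(\sigma_{j-1},\sigma_j]$.

**Definition 1.** A partition is *$(1+\epsilon)$-balanced* if every bucket has at most $(1+\epsilon)n$ keys. An *$(\epsilon,\delta)$-algorithm* outputs such a partition with probability at least $1-\delta$ on every input.

| Symbol | Meaning |
|---|---|
| $\varphi(z)$ | $z-\ln(1+z)$ |
| $L$, $\ell$ | $\ln(p/\delta)$ and $\min\{p,L\}$ |
| $s$, $\hat s$ | $L/\varphi(\epsilon)$ and $\min\{n,\ell/\epsilon^2\}$ |

*Table 1: Notation. Division by zero gives $\infty$.*

We assume throughout that $p$ is sufficiently large. The upper bounds use only $w=O(\log p)$, and the lower bounds in bits use only $w\ge3\log N$.

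The ratio $\varphi(z)/z^2=\int_0^1\frac{y\,dy}{1+yz}$ is decreasing. Hence
$$z^2/6\le\varphi(z)\le z^2\quad(-\tfrac12\le z\le3),\qquad 0.3\epsilon^2\le\varphi(\epsilon)\le\epsilon^2/2\quad(0\le\epsilon\le1).\tag{1}$$
For a binomial or Poisson variable $X$ with mean $\mu$, and for $0\le a\le1$ and $0<r\le\mu$, we use the Chernoff bounds
$$\Pr[X\ge(1+a)\mu]\le e^{-a^2\mu/3},\quad \Pr[X\le(1-a)\mu]\le e^{-a^2\mu/2},\quad \Pr[X\le r]\le e^{-r\varphi(\mu/r-1)}.$$

### 1.5 Cost and Execution Model

We use the blackboard model. Processors share random coins and write bits that everyone can read. The coins and the bits written so far determine who writes next, when to stop, and what to output. The *transcript* is the sequence of written bits, and the *cost* is its maximum length. Local computation is free.

In a *round*, every processor writes one message that depends on its input, the coins and the earlier rounds. Our lower bounds on cost place no limit on the number of rounds. Section 3.4 transfers them to point-to-point communication.

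## 2 Communication Upper Bounds and Algorithms

### 2.1 Sample Sort in Three Rounds

The *$r$-splitters* of a sample are its keys of ranks $r,2r,\dots,(p-1)r$. If one of these ranks does not exist, we use $2^w-1$ instead. We first give the usual analysis of sample sort, keeping the constant. Set
$$g=\sqrt{\log p},\qquad s'=(1+1/g)s,\qquad r=\lceil(1+\epsilon/\log p)s'\rceil.$$

**Lemma 2.** Let $0<\epsilon,\delta\le1$ and $n\ge2s$. Sample each key independently with probability $s'/n$. With probability at least $1-\delta/2$, the sample has fewer than $pr$ keys and its $r$-splitters are $(1+\epsilon)$-balanced.

*Proof.* By (1), $s'\ge2L/\epsilon^2$. So the sample has at least $pr$ keys with probability at most $\exp(-\epsilon^2ps'/(3\log^2p))\le\delta/4$.

Extend the sorted input by infinitely many fictitious keys, sampled in the same way. Fix $j\le p$. Consider the $\lfloor(1+\epsilon)n\rfloor$ keys after the $(j-1)r$-th sampled key, or from the beginning if $j=1$. The number of sampled keys among them is binomial with mean $\mu\ge(1+\epsilon)s'-1$. Since $1/s'\le\epsilon/\log p$, we have $\mu/r-1\ge\epsilon(1-5/\log p)$. Fewer than $r$ of these keys are therefore sampled with probability at most
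$$e^{-r\varphi(\mu/r-1)}\le\exp\big(-s'(1-5/\log p)^2\varphi(\epsilon)\big)\le\tfrac14e^{-L}=\frac{\delta}{4p}.$$
If none of these $p+1$ events occurs, the $pr$-th sampled key is fictitious and every bucket is small enough. ∎

Sending the whole sample costs about $psw$ bits. The following algorithm finds the same splitters while sending most sampled keys only approximately.

1. Each processor marks each of its sampled keys as a *probe*, independently with probability $g/s'$. It writes its sample size, its number of probes, and the probes.
2. The $k$ probes cut the key range into $k+1$ gaps, each probe ending a gap. Processor $i$, which has $a_i$ sampled keys, writes their histogram over the gaps as an index among $\binom{a_i+k}{k}$ possibilities.
3. Everyone now knows which gaps contain $r$-splitters. The processors write all sampled keys in those gaps, which determines the $r$-splitters.

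**Theorem 3.** If $0<\epsilon,\delta\le1$ and $s\le\min\{p,n/2\}$, there is a three-round $(\epsilon,\delta)$-algorithm of cost $ps\big(\log(p/s)+O(\sqrt{\log p})\big)$.

*Proof.* We have $k\le2pg$ except with probability $e^{-pg/3}$. In that case Round 1 costs $O(pgw)=O(psg)$.

The function $x\log(e(1+k/x))$ is increasing and concave. So if $\sum_i a_i\le pr$, Round 2 costs at most
$$p+pr\log\big(e(1+2pg/r)\big)=ps\big(\log(p/s)+O(g)\big).$$

For Round 3, fix the sample. Reveal marks by scanning rightward from each splitter, and leftward from its predecessor, until a probe or an end of the sample is reached. The scans cover every key written in Round 3 and reveal at most $2p$ probes. Each newly revealed key is a probe independently with probability $g/s'$. Thus more than $\lceil4ps'/g\rceil$ keys are revealed with probability at most $e^{-p/2}$. Otherwise Round 3 costs $O(psw/g)=O(psg)$.

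We stop the algorithm if it would exceed these budgets. Since $L\le s/2\le p/2$, we have $e^{-pg/3}+e^{-p/2}\le\delta/2$. Lemma 2 accounts for the remaining failure probability. ∎

### 2.2 Upper Bound for All Parameters

For larger samples we use exact selection.

**Lemma 4.** Suppose the processors hold $W$ *active* keys, and the number on each processor is public. For any rank $k$, a deterministic algorithm finds the $k$-th smallest active key, and how many smaller active keys each processor holds, using $O(p\log(1+W/p)+\log^2p)$ bits.

*Proof.* We first achieve cost $O(W+w\log(2W))$, which suffices for $W\le16p$.

Give every integer $y\in[0,2^w)$ weight 1. Query each active key $\lceil100w/W\rceil$ times, for a total of $Q$ queries. To query a key $x$, choose a weighted median $q$ of the integers, and have the owner of $x$ write whether $x\ge q$. If so, every $y\le q$ receives an *up vote*, which certifies $x\ge y$. If not, every $y\ge q$ receives a *down vote*, which certifies $x<y$. Halve the weight of every integer that receives a vote.

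Each query multiplies the total weight by at most $3/4$. So every $y$ receives at least $Q\log(4/3)-w\ge2Q/5$ votes. The integer 0 receives only up votes. Let $y$ be the largest integer with at least $Q/5$ up votes. Either $y=2^w-1$, or $y+1$ has at least $Q/5$ down votes. Thus at least $W/5$ active keys are $\ge y$, and at least $W/5$ are $\le y$.

Now write the outcome of comparing every active key with $y$. Either $y$ is the wanted key, or a fifth of the keys can be discarded. This pass costs $O(W+w)$, and repeating it gives the stated cost.

For $W>16p$, let $h=\lfloor W/(8p)\rfloor$. Call every $h$-th active key of each processor a *representative*. There are at most $16p$ of them, and the $a$-th smallest has rank between $ah$ and $ah+p(h-1)$ among the active keys. Put $a=\lfloor k/h\rfloor-p$ and $a'=\lceil k/h\rceil$. Select the representatives of ranks $a$ and $a'$, where these exist, by the first method.

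Each processor discards its keys up to its last representative of rank at most $a$. It also discards its keys from its first representative of rank greater than $a'$ onward. The former are smaller than the wanted key, the latter are larger, and their numbers are public. At most $(a'-a+p)h\le(2p+1)h\le3W/8$ keys remain. Each such pass costs $O(p)$, and $O(\log(W/p))$ passes reduce the problem to the first case. ∎

**Theorem 5.** For $0\le\epsilon\le1$, $0\le\delta\le1/2$ and $n\ge\ln p$, there is an $(\epsilon,\delta)$-algorithm of cost $O(F(\hat s))$. It is deterministic if $\delta=0$.

*Proof.* We choose a sample of at most $pr$ keys, for some $r=O(\hat s)$, whose $r$-splitters are balanced.

- If $n\le7\ell/\epsilon^2$, take all keys and $r=n$.
- Otherwise, if $L\le p$, then $n\ge2s$ and we use Lemma 2. We stop if the sample is too large.
- Otherwise use regular sampling. Take every $h$-th key of each processor, with $h=\lfloor\epsilon n/p\rfloor+1$, and let $r=\lfloor n/h\rfloor\le p/\epsilon$. Each bucket has $r$ sampled keys, and hence at most $rh+p(h-1)\le(1+\epsilon)n$ keys.

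The processors write their sample sizes, find the middle splitter by Lemma 4, and recurse on both sides. At height $j$ of the recursion there are $O(p/2^j)$ subproblems, each with at most $2^jr$ keys. The total cost is
$$O\Big(p\log^2p+\sum_{j\ge0}p^22^{-j}\log(1+2^jr/p)\Big)=O\big(p\log^2p+F(r)\big).$$
This is $O(F(\hat s))$ because $\hat s\ge\ln p$. ∎

## 3 Partitioning Communication Lower Bound

The sharp lower bound has four steps.

- We draw the keys from a hidden density that is slightly raised in a few places.
- For each transcript we define an effective number of samples in an interval, and show that each effective sample costs about $\log(p/s)$ bits.
- A short transcript leaves many buckets with too few effective samples. Raising the density enough to overload one of them keeps the transcript reasonably likely.
- Different choices of bucket give disjoint failures, whose total probability would exceed $\delta$.

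Section 3.3 uses a second distribution for the range $\hat s\gg p$.

### 3.1 Transcripts and the Input Distribution

We start with the standard rectangle property.

**Lemma 6.** With the coins fixed, the inputs that produce a given transcript $R$ form a product set $R_1\times\dots\times R_p$.

*Proof.* Let $R_i$ contain the inputs on which processor $i$ sends each of its messages in $R$, given the preceding part of $R$. ∎

We use only this property, the fact that the transcript determines the output, and the fact that at most $2^B$ transcripts have length at most $B$.

We describe inputs by *labels*. If processor $i$ has $k$ keys with label $a$, they are the integers $aN+(i-1)n+c$ for $0\le c<k$. Our labels never exceed $p^2$, so the keys are distinct and smaller than $N^3$.

In this subsection and the next, fix $\eta\in(0,1/2)$. Choose an integer $m\ge100$ large in terms of $\eta$, and then $K$ large in terms of $m$. Constants in $O(\cdot)$ are absolute. Assume $0<\epsilon,\delta\le1$ and $Ks\le\min\{n,p\}$. Put
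$$\gamma=\frac1m,\quad \tau=\gamma\epsilon,\quad b=\Big\lfloor\frac{n}{m^3s}\Big\rfloor,\quad C=\frac{n}{b(1+3\tau)},\quad G=\Big\lceil\frac4\tau\Big\rceil,\quad H=1+\epsilon+11\tau.$$
Then $m^3s/2\le C\le2m^3s$. Since $\epsilon^2s\ge2L$, we also have $\tau^2C\ge mL$ and $G\le p$.

**Construction 7 (input distribution).**

1. Cut $[0,p)$ into $mp$ *cells* of length $\gamma$. Each cell is independently *raised* with probability $\gamma^2$. The function $\theta$ is zero on unraised cells. On each raised cell it equals an independent uniform element of $\{\tau,2\tau,\dots,3m\tau\}$.
2. Given $\theta$, each processor draws an independent Poisson process on $[0,p)$ with intensity $(C/p)(1+\theta)$.
3. For each point $y$ of its process, the processor receives $b$ keys with label $\lfloor Gy\rfloor$. If there are more than $n/b$ points, it uses only the first $\lfloor n/b\rfloor$. It fills its input to $n$ keys using label $pG$.

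The *mass* of an interval is the integral of $1+\theta$ over it. A partition determines intervals $J_j=[y_{j-1},y_j)$, where $y_0=0$, $y_p=p$, and otherwise $y_j=\min\{p,\lfloor\sigma_j/N\rfloor/G\}$.

**Lemma 8.** With probability at least $1-\delta/p$, at most $2\gamma p$ cells are raised, and in every $(1+\epsilon)$-balanced partition all the intervals $J_j$ have mass at most $H$.

*Proof.* More than $2\gamma p$ cells are raised with probability at most $e^{-\gamma p/3}$. Otherwise the total mass is at most $(1+6\gamma\tau)p\le(1+\tau)p$. A given processor then draws more than $n/b=(1+3\tau)C$ points with probability at most $e^{-\tau^2C/3}$.

At most $p^4$ intervals have endpoints that are multiples of $1/G$. If such an interval has mass $x\ge1$, it receives fewer than $(1-\tau)Cx$ points in total with probability at most $e^{-\tau^2C/2}$. Since $L\le p/(2K)$, all these exceptions together have probability at most
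$$e^{-\gamma p/3}+2p^4e^{-mL/3}\le e^{-L}=\delta/p.$$

Suppose none occurs, and take a balanced partition. Every point of $[y_{j-1}+1/G,y_j)$ puts $b$ keys in bucket $j$. So the mass $x$ of this interval satisfies either $x<1$ or $(1-\tau)Cxb\le(1+\epsilon)n$. In both cases $x\le(1+\epsilon)(1+5\tau)\le1+\epsilon+10\tau$. The rest of $J_j$ has mass at most $4/G\le\tau$. ∎

### 3.2 Sharp Bound for Small Oversampling Ratios

Fix the coins. Write $P_\theta(R)$ for the probability of transcript $R$ given $\theta$, and suppose it is positive. We view $R_i$ as an event about the point process of processor $i$. Let $X_i(I)$ count the points of this process in an interval $I$, and define
$$u_i(I)=\mathbb E_\theta[X_i(I)\mid R_i],\qquad V(I)=\sum_{i=1}^p\min\{u_i(I),\,6u_i(I)^2\}.$$
The quantity $V(I)$ is the effective number of samples. A point known to lie in $I$ contributes about 1, while weak evidence of a point contributes much less.

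**Lemma 9.** For any collection of at most $p$ disjoint intervals $I_j$, each of mass at most 3,
$$\sum_jV(I_j)\le\frac{\ln(1/P_\theta(R))}{(1-\gamma)\ln(p/s)}+\gamma ps.$$

*Proof.* Let $\lambda=3C/p$ and $\Lambda=\ln(1/(6e\lambda))$. Since $\lambda\le6m^3s/p$ and $p/s\ge K$, we have $\Lambda\ge(1-\gamma)\ln(p/s)$.

Fix $i$ and write $u_j=u_i(I_j)$. Let $S=\{j:u_j>e^2\lambda\}$, and put $a_j=\ln(u_j/\lambda)$ for $j\in S$. Before conditioning, the counts $X_i(I_j)$ are independent Poisson variables with means at most $\lambda$. Jensen's inequality gives
$$\exp\Big(\sum_{j\in S}a_ju_j\Big)\le\mathbb E_\theta\Big[e^{\sum_{j\in S}a_jX_i(I_j)}\Bigm|R_i\Big]\le\frac{\exp\big(\sum_{j\in S}\lambda e^{a_j}\big)}{P_\theta(R_i)}.$$
Hence $\sum_{j\in S}u_j\ln(u_j/(e\lambda))\le\ln(1/P_\theta(R_i))$.

If $u\ge1/6$, then $u\ln(u/(e\lambda))\ge\Lambda u$. The function $u^{-1}\ln(u/(e\lambda))$ decreases for $u\ge e^2\lambda$, so for $e^2\lambda<u<1/6$ we have $u\ln(u/(e\lambda))\ge6\Lambda u^2$. Therefore
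$$\sum_j\min\{u_j,6u_j^2\}\le\frac{\ln(1/P_\theta(R_i))}{\Lambda}+6e^4p\lambda^2.$$
Sum over $i$. We have $P_\theta(R)=\prod_iP_\theta(R_i)$ and $6e^4p^2\lambda^2\le216e^4m^6s^2\le\gamma ps$. ∎

Let $\rho_I(z)$ be the factor by which the probability of $R$ changes when every processor's intensity on $I$ is multiplied by $1+z$.

**Lemma 10.** For $0\le t\le3$,
$$\ln\rho_I(t)\ge-\frac t\tau\ln\rho_I(-\tau)-\big(\varphi(t)+t\tau\big)V(I).$$

*Proof.* Let $\mu$ be the unconditioned mean of $X_i(I)$, let $u_i=u_i(I)$, and let $-1/2\le z\le3$. The likelihood ratio of Poisson processes gives
$$\ln\rho_I(z)=\sum_i\Big(\ln\mathbb E_\theta\big[(1+z)^{X_i(I)}\mid R_i\big]-z\mu\Big).$$
By Jensen's inequality, the logarithm in the $i$-th term is at least $u_i\ln(1+z)=zu_i-u_i\varphi(z)$. If $u_i<1/6$, we use instead that $(1+z)^X\ge1+zX$ for integers $X\ge0$. By (1), this bounds the logarithm below by
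$$zu_i-\varphi(zu_i)\ge zu_i-6u_i^2\varphi(z).$$
Thus, with $A=\sum_i(u_i-\mu)$,
$$\ln\rho_I(z)\ge zA-\varphi(z)V(I).$$
Add the case $z=t$ to $t/\tau$ times the case $z=-\tau$. The terms in $A$ cancel, and $\varphi(-\tau)\le\tau^2$. ∎

An algorithm might make some buckets light so that they need fewer samples. The next inequality will show that the heavier buckets then use up the saving.

**Lemma 11.** Let $T(x)=1+\epsilon(x-1)/\varphi(\epsilon)$. For $0<x<1+\epsilon$,
$$T(x)\,\varphi\Big(\frac{1+\epsilon}x-1\Big)\le\varphi(\epsilon).$$

*Proof.* For $0<u<1$, let $f(u)=\varphi(1/u-1)=1/u-1+\ln u$. Then $f'=-(1-u)/u^2$ and $f''=(2-u)/u^3$. Also $0<f\le(1-u)^2/u$, since $\ln u\le u-1$. Hence $ff''\le2f'^2$, so $1/f$ is convex. The line $T$ is the tangent at $x=1$ to the convex function $\varphi(\epsilon)/f(x/(1+\epsilon))$. ∎

Set $B=(1-\eta)ps\log(p/s)$. A *window* is an interval of length at most 3 that is a union of cells. It is *misleading* for $(\theta,R)$ if $\rho_I(-\tau)>m^4$.

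**Definition 12.** A pair $(\theta,R)$ is *typical* if:

1. at most $2\gamma p$ cells are raised;
2. every interval $J_j$ of the output of $R$ has mass at most $H$;
3. $P_\theta(R)\ge\gamma2^{-B}$;
4. at most $\gamma p$ windows are misleading.

Let $I_j$ be the union of the cells contained in $J_j$. It depends only on $R$.

**Lemma 13.** If $(\theta,R)$ is typical, at least $\gamma p$ indices $j$ have the following properties. The set $I_j$ is a window on which $\theta=0$. Moreover, there is $t_j\in\{\tau,\dots,3m\tau\}$ such that setting $\theta=t_j$ on $I_j$ makes the mass of $J_j$ exceed $H$, and
$$\rho_{I_j}(t_j)\ge m^{-12m}e^{-(1-\gamma)L}.$$

*Proof.* Let $x_j$ be the mass of $J_j$. Since $\sum_jx_j\ge p$, we have $\sum_jT(x_j)\ge p$. Since $x_j\le H$, (1) gives $T(x_j)\le5$.

Call $j$ *usable* if $T(x_j)\ge0$, the interval $J_j$ meets no raised cell, and $I_j$ is not misleading. The first condition implies
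$$x_j\ge\frac{\ln(1+\epsilon)}{\epsilon}\ge\max\{\ln2,\,1-\epsilon/2\}.$$
Such an interval has length at least $x_j/4>\gamma$, so a raised cell meets at most two of them. The second condition thus excludes at most $4\gamma p$ further indices. For the remaining indices, the $I_j$ are disjoint windows with $|I_j|\ge x_j-2\gamma$, and the third condition excludes at most $\gamma p$. Therefore
$$\sum_{j\text{ usable}}T(x_j)\ge(1-25\gamma)p.\tag{2}$$

For usable $j$, let $t_j$ be the least positive multiple of $\tau$ with $x_j+t_j|I_j|>H$. Then
$$t_j\le\frac{H-x_j}{x_j-2\gamma}+\tau.$$
Here $H-x_j\le1.61\epsilon$ and $x_j-2\gamma\ge0.67$. So $t_j\le3\epsilon=3m\tau$, and also
$$t_j\le\max\Big\{0,\frac{1+\epsilon}{x_j}-1\Big\}+O(\tau).$$
On $[0,3\epsilon]$ we have $0\le\varphi'\le3\epsilon$. Lemma 11, the bound $T(x_j)\le5$ and (1) now give
$$T(x_j)\big(\varphi(t_j)+t_j\tau\big)\le\varphi(\epsilon)+O(\epsilon\tau)=(1+O(\gamma))\varphi(\epsilon).\tag{3}$$

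Call a usable index *exposed* if $(\varphi(t_j)+t_j\tau)V(I_j)\le(1-\gamma)L$. By Lemma 10 and $t_j/\tau\le3m$, an exposed index has all the required properties.

By (3), a usable index that is not exposed has $V(I_j)\ge(1-O(\gamma))\,s\,T(x_j)$. If fewer than $\gamma p$ indices were exposed, (2) would give
$$\sum_{j\text{ usable}}V(I_j)\ge(1-O(\gamma))ps.$$
But Lemma 9 and $P_\theta(R)\ge\gamma2^{-B}$ bound this sum by $(1-\eta+O(\gamma))ps$. This is a contradiction for large $m$. ∎

**Theorem 14.** For every $\eta\in(0,1/2)$ there is $K$ with the following property. Let $0<\epsilon,\delta\le1$ and $Ks\le\min\{n,p\}$. On inputs from Construction 7, any $(\epsilon,\delta)$-algorithm has probability at most $\eta$ of outputting a $(1+\epsilon)$-balanced partition after writing at most $(1-\eta)ps\log(p/s)$ bits.

*Proof.* Fix the coins. Call a pair $(\theta,R)$ *overloaded* if some $J_j$ has mass greater than $H$. For a typical pair and an index $j$ from Lemma 13, let $\theta^j$ be the modified function. The pair $(\theta^j,R)$ is overloaded.

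The map $(\theta,R,j)\mapsto(\theta^j,R)$ is injective. Indeed, $J_j$ is the only output interval whose mass under $\theta^j$ exceeds $H$, which identifies $j$. Resetting $I_j$ to zero then recovers $\theta$.

At most $3m$ cells change, so $\Pr[\theta^j]\ge(\gamma^3/3)^{3m}\Pr[\theta]$. Also $P_{\theta^j}(R)=\rho_{I_j}(t_j)P_\theta(R)$. Summing over the injection gives, for some $c_m>0$ that depends only on $m$,
$$\Pr[\text{overloaded}]\ge c_m\,pe^{-(1-\gamma)L}\Pr[\text{typical}]\ge c_m\,\delta p^{\gamma}\Pr[\text{typical}].$$
Now average over the coins. Lemma 8 and the guarantee of the algorithm give $\Pr[\text{overloaded}]\le2\delta$. Hence $\Pr[\text{typical}]\le2p^{-\gamma}/c_m$.

It remains to bound the probability of a correct execution of length at most $B$ that is not typical.

- By Lemma 8, the output is correct while condition 1 or 2 fails with probability at most $1/p$.
- At most $2^B$ transcripts have length at most $B$. Those violating condition 3 have total probability at most $\gamma$.
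- For fixed coins, $\theta$ and window $I$, the likelihood ratio $\rho_I(-\tau)$ has expectation at most 1. So $I$ is misleading with probability at most $m^{-4}$. There are at most $3m^2p$ windows, and by Markov's inequality condition 4 fails with probability at most $3\gamma$.

The total is at most $2p^{-\gamma}/c_m+1/p+4\gamma$. This is at most $\eta$, because $m$ is large and $p\ge K$. ∎

Every algorithm is an $(\epsilon,1)$-algorithm. So the case $\delta=1$ shows that, below the threshold for $s=\ln p/\varphi(\epsilon)$, no algorithm succeeds with probability more than $\eta$.

### 3.3 Bound for Large Oversampling Ratios

Now let $D=\sqrt{\hat s/p}$ exceed a large absolute constant. Then $n/p\ge D$ and $\sqrt{\ell/p}\ge\epsilon D$. Put $d=\lfloor D/16\rfloor$ and $h=\lfloor n/(16pd)\rfloor$, so that $h\ge n/(32pd)$.

**Construction 15.** For $1\le i\le p$ and $0\le a<8p$, choose $Y_{ia}$ independently and uniformly from $\{d+1,\dots,2d\}$. Processor $i$ receives $hY_{ia}$ keys with label $a$, and fills its input to $n$ keys using label $8p$.

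**Lemma 16.** Let $Y_1,\dots,Y_p$ be independent with values in $\{d+1,\dots,2d\}$, and suppose at least $p/2$ of them have entropy at least $0.9\log d$. Let $Z=z_0+h\sum_iY_i$ for a constant $z_0$. If $\Pr[Z\ge(1-40\epsilon)n]\ge1/40$, then $\Pr[Z>(1+\epsilon)n]=\Omega(e^{-\ell/2})$.

*Proof.* Take independent copies $Y_i'$, and define $Z'$ from them. A variable with entropy at least $0.9\log d$ puts probability at most $1/2$ on any set of at most $2\sqrt d+1$ values. Otherwise its entropy would be at most $\frac34\log d+O(1)$. So $|Y_i-Y_i'|\ge\sqrt d$ with probability at least $1/2$ for each such variable.

With probability at least $1/1600-e^{-\Omega(p)}$, we therefore have both $(Z+Z')/2\ge(1-40\epsilon)n$ and $|Y_i-Y_i'|\ge\sqrt d$ on a set $S$ of $\lceil p/8\rceil$ indices. This event depends only on the unordered pairs $\{Y_i,Y_i'\}$. Conditioned on such pairs,
$$Z=\frac{Z+Z'}2+\frac{h\sqrt d}2\sum_{i\in S}\xi_i+\sum_ia_i\xi_i,$$
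where the $\xi_i$ are independent uniform signs and the $a_i\ge0$ are fixed.

The standard lower bound on binomial tails gives an absolute $c>0$ with $\Pr[\sum_{i\in S}\xi_i\ge c\sqrt{p\ell}]=\Omega(e^{-\ell/2})$ for $1\le\ell\le p$. The last sum in the display is nonnegative with probability at least $1/2$. Both events are increasing in the signs, so by Harris's inequality they occur together with probability $\Omega(e^{-\ell/2})$. In that case
$$Z\ge(1-40\epsilon)n+\frac{cn\sqrt{\ell/p}}{64\sqrt d}>(1+\epsilon)n,$$
since $\sqrt{\ell/p}\ge\epsilon D$ and $D/\sqrt d$ is large. ∎

**Theorem 17.** Let $0\le\epsilon\le1$ and $0\le\delta\le1/2$. If $\hat s/p$ exceeds a sufficiently large absolute constant, every $(\epsilon,\delta)$-algorithm has cost $\Omega(p^2\log(\hat s/p))$.

*Proof.* Suppose the cost is at most $B=10^{-4}p^2\log d$, and use Construction 15. For fixed coins, call a transcript $R$ *admissible* if $\Pr[R]\ge2^{-B}/10$ and its output is balanced for some input of the construction. With probability at least $0.4$, the output is correct and the transcript is admissible.

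Fix an admissible $R$. A label $a<8p$ is *whole* if no splitter lies in $[aN,(a+1)N)$. At least $7p$ labels are whole. Each has at least $phd\ge n/32$ keys, so no bucket contains more than 64 of them. We can therefore choose $k=\lceil p/10\rceil$ buckets that each contain a whole label and lie below $8pN$. Choose one whole label in each.

Condition on $R$. First reveal the columns of $Y$ for all labels that were not chosen. Then reveal the $k$ chosen columns, one per step. Given the past, the entries revealed at step $j$ are independent, by Lemma 6. The load $Z_j$ of the $j$-th chosen bucket is a known constant plus $h$ times their sum. Call step $j$:

- *pinned* if more than $p/2$ of its entries have entropy below $0.9\log d$, given the past;
- *low* if $Z_j<(1-40\epsilon)n$;
- *lucky* if it is not low, although its conditional probability of not being low was below $1/40$;
- *dangerous* if it is not pinned and that conditional probability is at least $1/40$.

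Conditioning on $R$ reduces the entropy of $Y$ by $\log(1/\Pr[R])\le B+4$. By the chain rule, the expected number of pinned steps is at most $20(B+4)/(p\log d)\le k/40$. The expected number of lucky steps is also at most $k/40$. By Markov's inequality, each count reaches $k/4$ with probability at most $0.1$.

In a balanced partition, the amounts by which the loads fall below $(1+\epsilon)n$ are nonnegative and sum to $\epsilon pn$. So at most $p/41<k/4$ steps are low.

A step that is not pinned, low or lucky is dangerous. Thus, with overall probability at least $0.2$, the output is correct and at least $k/4$ steps are dangerous. Whether a step is dangerous is determined by the past. By Lemma 16, a dangerous step overloads its bucket with conditional probability $\Omega(e^{-\ell/2})$. Summing over the disjoint events that step $j$ is the first to overload its bucket gives
$$\delta\ge\Omega(e^{-\ell/2})\sum_j\Pr[\text{step }j\text{ is dangerous, no earlier overload}]=\Omega(pe^{-\ell/2}).$$
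But $\delta\le pe^{-\ell}$ and $\ell\ge\ln p$, which is a contradiction for large $p$. ∎

### 3.4 Tight Bounds for Bits, Rounds and Samples

**Theorem 18.** Let $3\log N\le w=O(\log p)$, $0\le\epsilon\le1$ and $0\le\delta\le1/2$. As $p\to\infty$, the least cost of an $(\epsilon,\delta)$-algorithm is:

(a) $(1\pm o(1))\,ps\log(p/s)$, if $s\le p^{1-\Omega(1)}$ and $n/s\to\infty$;

(b) $\Theta(F(\hat s))$, if $n\ge K_0\ln p$ for a suitable absolute constant $K_0$.

*Proof.* Part (a) follows from Theorems 3 and 14. The upper bound in (b) is Theorem 5. When $\hat s/p$ exceeds a large constant, the lower bound is Theorem 17.

Otherwise $\hat s=O(p)$. Take $K\ge2$ from Theorem 14 with $\eta=1/4$, and put
$$s^*=\max\Big\{\frac{\ln p}{\varphi(1)},\ \frac{\min\{\hat s,p\}}K\Big\}.$$
Then $s^*=\Theta(\hat s)$ and $s^*\le s$, and $Ks^*\le\min\{n,p\}$ if $K_0$ is large. By continuity there are $\epsilon'\ge\epsilon$ and $\delta'\ge\delta$ in $(0,1]$ with $\ln(p/\delta')/\varphi(\epsilon')=s^*$. An $(\epsilon,\delta)$-algorithm is an $(\epsilon',\delta')$-algorithm that succeeds with probability at least $1/2$. By Theorem 14 its cost exceeds $\frac34ps^*\log(p/s^*)=\Omega(F(\hat s))$. ∎

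**Corollary 19.** Under the assumptions of Theorem 18(b), consider a BSP $(\epsilon,\delta)$-algorithm with $\Theta(\log p)$-bit words and $p^{O(1)}$ supersteps, in which each splitter is output by a designated processor. It sends $\Omega(F(\hat s)/\log p)$ words in the worst case, even if broadcasts are counted once. In particular, for $\epsilon=1$ and constant $\delta>0$, gathering and broadcasting $O(p)$ words per round requires $\Theta(\log p)$ rounds.

*Proof.* Let the transcript list every word with its superstep, sender and destination, followed by the splitters. A broadcast has the single destination "all". Lemma 6 still holds. An algorithm that sends at most $M$ words has at most $2^{O((M+p)\log p)}$ transcripts. So $(M+p)\log p=\Omega(F(\hat s))$, and the term $p$ can be dropped because $F(\hat s)=\Omega(p\log^2p)$. For the matching upper bound on rounds, gather the sample of Lemma 2 in $O(\log p)$ batches. ∎

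**Corollary 20.** Let $0<\epsilon\le1$, $0<\delta\le1/2$, $n=p^{o(1)}$ and $n/s\to\infty$. Suppose an $(\epsilon,\delta)$-algorithm runs for $p^{o(1)}$ rounds, in each of which every processor broadcasts an arbitrarily chosen subset of its keys. If these broadcasts and the coins determine the output, the algorithm broadcasts at least $(1-o(1))ps$ keys in the worst case.

*Proof.* Fix $\eta\in(0,1/2)$. On inputs from Construction 7, a transcript is a set of (round, key) pairs from a universe of size $p^{o(1)}(pG+1)N=p^{2+o(1)}$. Let $S=(1-2\eta)ps$, which is at least $p$. The number of such sets with at most $S$ elements is at most
$$\big(ep^{2+o(1)}/S\big)^S\le2^{(1+o(1))S\log p}\le2^{(1-\eta)ps\log(p/s)}.$$
The proof of Theorem 14 bounds the probability of succeeding with one of these transcripts by $\eta<1/2$. ∎

## 4 Discussion and related work

**What histogramming saves.** For constant $\epsilon$, the algorithm of [6] needs only $O(p)$ keys, and a reduction spreads the work of adding counts over all processors. Both are real advantages over gathering a large sample at one processor. Theorem 18(b) shows that, under its assumptions, such an algorithm must still exchange $\Omega(p\log^2p)$ bits of counts and other data, however they are compressed. Our bounds concern total volume and do not by themselves determine running time.

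**Long keys.** The lower bounds in bits hold for every $w\ge3\log N$. Our matching algorithms need $w=O(\log p)$, which also makes $N$ polynomial in $p$. For much longer keys, the cost of naming the splitters eventually dominates.

**Remaining cases.** We have not determined the leading constant when $s\ge p^{1-o(1)}$ or $n=O(s)$, nor the order of the complexity when $n<K_0\ln p$. The algorithm of Theorem 5 uses many rounds. We do not know how few rounds suffice for deterministic 2-balanced partitioning with $O(p^2)$ bits.

## 5 Conclusion

For keys of $O(\log p)$ bits, at least $3\log N$ long, and at least $K_0\ln p$ keys per processor, balanced partitioning takes $\Theta(F(\hat s))$ bits of total communication. When the oversampling ratio $s$ is polynomially smaller than $p$ and much smaller than $n$, it takes $(1\pm o(1))\,ps\log(p/s)$ bits. In that range, sample sort with a three-round encoding of its sample is optimal to first order among all blackboard algorithms.
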